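\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GL}{\mathrm{GL}}
\title{\textbf{Enough Lossy Modalities Determine Their Own Alignment Without Pairs}\\[2pt]
\large An Exact Cube Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $M$ modalities encodes an unknown $k$-dimensional projection of one $d$-dimensional world, and that no two modalities are ever observed together. For generic projections with $d\ge 2k$, no two of them share even one linear feature. We show that their separate distributions can still determine every cross-modal alignment, and we find how many modalities this takes. For a generic world with $d=qk$, where $q\ge2$ is an integer and $k$ is large, the answer is exactly $q^3+1$. With that many modalities, second and third moments force every lowest-dimensional model of the data to have the true projections, up to one common rotation. With $q^3$ modalities, complete distributions can leave every cross-covariance undetermined. For narrower encoders, with $k^{r-2}\ll d\ll k^{r-1}$ and $r\ge3$, the threshold is $(1+o(1))(d/k)^r$. We assume neither independent components nor a known world distribution. Same-state views within each modality extend the result to unknown, state-dependent noise.
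\end{abstract}

\section{Introduction}\label{sec:intro}

Take several encoders, each of which captures a different half of the world's features. The halves are subspaces in general position, so any two meet only at the origin. Each encoder has its own coordinates and its own dataset, and no scene appears in two datasets. There is nothing in one embedding that can be matched exactly to something in another.

For wide encoders, eight such embeddings do not determine their alignment, even with unlimited data. Nine do. The ninth embedding determines the alignment of the first with the second, although it is paired with neither. If each encoder captures a third of the world, the change occurs between $27$ and $28$.

The question comes from the Platonic Representation Hypothesis (PRH), which treats modalities as projections of one reality \cite{huh}. Balestriero and LeCun \cite{bl} prove that Joint-Embedding Predictive Architectures (JEPAs) agree up to a rotation when observations determine the state and the minimizer is unique up to rotation. Li \cite{li} shows that same-state positives destroy this uniqueness: every whitened state function is optimal, so different encoders may select different subspaces. Li then asks which further information would fix the relative frames, and lists pairs, anchors, calibrated noise and component fingerprints in a ledger of gauges. That ledger takes the latent dimension equal to the embedding dimension. It leaves open the case produced by the degeneracy itself, in which encoders span different subspaces of a larger world. We treat that case with a resource that is not on the list: the number of modalities.

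The paper proves four statements, all at the population level.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{C1.} For $d=qk$ and large $k$, the second and third moments of $q^3+1$ generic unpaired views determine all projections up to one rotation.\\
\textbf{C2.} The count is exact. With $q^3$ views, a dense class of worlds admits a continuum of alignments with identical marginal laws.\\
\textbf{C3.} If $k^{r-2}\ll d\ll k^{r-1}$, the threshold is asymptotic to $(d/k)^r$.\\
\textbf{C4.} Given same-state views, unknown heteroscedastic noise costs no extra modality. With more modalities, a rank condition can replace genericity of the world.
\end{minipage}}
\end{center}

The closest identifiability results for unpaired data rely on a shared block of latent variables. Sturma et al.\ \cite{sturma} assume independent sources with distinct laws and match them across domains. Timilsina et al.\ \cite{timilsina} relax independence and recover shared components by distribution matching. Schnaus et al.\ \cite{schnaus} find empirically that pair-free alignment succeeds to the extent that two geometries agree. Our model has no shared block. Its mathematical ancestor is tomography with unknown directions. Goncharov \cite{gonch2} recovers the directions of seven or more projections of a planar density, and Basu and Bresler \cite{basu} prove uniqueness from moment consistency. In three dimensions any two projection planes have a common line, and orientations can again be recovered \cite{gonch3}. We take the use of moment consistency from this literature. We know of no earlier sharp threshold for views of growing dimension.

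Three questions organize the paper. \textbf{(Q1) How many views fix the gauge?} Section~\ref{sec:q1} states the thresholds and explains sufficiency. \textbf{(Q2) Can complete distributions do better?} Section~\ref{sec:q2} shows that they cannot. \textbf{(Q3) What if the noise is unknown or the world is special?} Section~\ref{sec:q3} covers both. Section~\ref{sec:numbers} evaluates the bounds, and Section~\ref{sec:changes} discusses consequences and limits.

\section{Question 1: How many views fix the gauge?}\label{sec:q1}

\subsection{The model}
\paragraph{Notation.}
Let $S$ be the world state and let $Z=Z(S)\in\R^d$, $d\ge4$, be a vector of features with $\E Z=0$ and $\E ZZ^\top=I_d$. Modality $m$ has a centered embedding $Y_m\in\R^k$ with
\[
\E[Y_m\mid S]=A_mZ,\qquad A_m\in\R^{k\times d},\qquad m=1,\dots,M .
\]
The features, renderings and encoders may all be nonlinear. The assumption is that the conditional means lie in a common $d$-dimensional space of state functions. Modalities are independent given $S$, so $\E Y_mY_l^\top=A_mA_l^\top$ for $m\ne l$. This matrix determines the best aligning rotation between the two embeddings. We call $A_mZ$ the $m$-th \emph{view} and work with its law. Noise returns in Section~\ref{sec:q3}.

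Put $B_m=A_m^\top$ and $F_j(w)=\E\langle w,Z\rangle^j$. The moments of order $j$ of view $m$ are encoded by the form $F_j\circ B_m$.

An \emph{explanation} is a centered, whitened vector $Z'$ of dimension $d'\le d$, together with matrices $A'_m$, such that $A'_mZ'$ has the law of $A_mZ$ for each $m$. Some bound on $d'$ is needed, since independent copies of the views always fit in dimension $Mk$. The model is \emph{identified} if every explanation has $d'=d$ and
\[
A'_m=A_mQ\quad\text{for all $m$, with a single }Q\in O(d).
\]
In that case $d$ need not be known: it is the least dimension in which the data can be explained. The model is \emph{ambiguous} if, for each pair $m\neq l$, there is a path of explanations through the truth along which $A_mA_l^\top$ is continuous and nonconstant.

A tuple of numbers is \emph{generic} over a field if its entries are algebraically independent over that field. The default field is $\Q$. A model is \emph{generic to order $r$} if the moments of $Z$ of orders $3,\dots,r$ are finite and, together with the entries of the $A_m$, form a generic tuple. This excludes a Lebesgue-null set of parameters. Identification and ambiguity are unaffected by an invertible change of coordinates within a view. Our results therefore also hold almost surely for whitened views with independent, uniformly distributed row spaces.

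A world is \emph{smooth} if it has a positive density of the form $c\gamma+h$, where $\gamma$ is the standard Gaussian density, $c>0$ and $h\in C_c^\infty(\R^d)$. Smooth worlds that are generic to any prescribed order are weakly dense among whitened laws. To see this, truncate, mollify, whiten, mix with $\gamma$, and perturb the moments by small bump functions.

Finally, let $M^*(d,k)$ be the least $M$ for which there is an $r$ such that every model with $M$ views that is generic to order $r$ is identified.

\subsection{The thresholds}

\begin{theorem}[Cube law]\label{thm:cube}
Let $q\ge2$ be an integer and $k_0(q)=2^{12}q(q^3+1)^2$.
\begin{enumerate}
\item[(i)] If $d\le qk$, $k\ge k_0(q)$ and $M\ge q^3+1$, every model that is generic to order $3$ is identified. Only the second and third moments of the views are needed.
\item[(ii)] If $\lfloor d/k\rfloor=q$, $k>2q^3$ and $2\le M\le q^3$, every smooth model that is generic to order $q^3$ is ambiguous.
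\end{enumerate}
In particular, $M^*(qk,k)=q^3+1$ for all $k\ge k_0(q)$.
\end{theorem}

A count suggests the exponent. The world's cubic form has about $d^3/6$ coefficients. Each view reveals about $k^3/6$ numbers and introduces $kd$ unknowns. If $k^2\gg d$, the unknowns are negligible, and the views begin to constrain one another near $M=(d/k)^3$. Narrower views must use higher moments.

\begin{theorem}[Narrower views]\label{thm:stair}
Fix $r\ge3$. If $d,k\to\infty$ with $k^{r-2}/d\to0$ and $d/k^{r-1}\to0$, then
\[
M^*(d,k)=(1+o(1))\,(d/k)^r .
\]
The upper bound uses moments of order at most $r$. The lower bound allows complete laws.
\end{theorem}

A count of equations does not show that the equations are independent, and it does not exclude distant solutions. We deal with the second difficulty first.

\subsection{One spare coordinate gives uniqueness}

Let $F=(F_2,\dots,F_r)$ and $F'=(F'_2,\dots,F'_r)$ be tuples of complex forms on $\CC^d$. For $B,B'\in\CC^{d\times k}$, let $\bar B,\bar B'$ consist of their first $j<k$ columns. Define linear maps on $\CC^d$ by
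\[
Jv=\bigl((\partial_vF_i)\circ\bar B\bigr)_{i=2}^r,\qquad J'v=\bigl((\partial_vF'_i)\circ\bar B'\bigr)_{i=2}^r .
\]

\begin{lemma}[Spare coordinate]\label{lem:spare}
Suppose that $F\circ B=F'\circ B'$ and that $J$ is injective. Suppose also that $F,F',\bar B,\bar B'$ have coefficients in a field $K\subset\CC$ over which the last column of $B$ is generic. Then $B'=\varphi B$ and $F'\circ\varphi=F$ for some $\varphi\in\GL_d(\CC)$.
\end{lemma}
\begin{proof}
Corresponding columns $b,b'$ satisfy $F(\bar Bu+tb)=F'(\bar B'u+tb')$. The coefficient of $t$ gives $Jb=J'b'$. The subspace $J^{-1}(\operatorname{im}J')$ is defined over $K$ and contains the generic last column $w$, so it is all of $\CC^d$. Since $J$ has rank $d$, the map $J'$ is injective and has the same image as $J$. Put $\varphi=J'^{-1}J\in\GL_d(K)$. Then $b'=\varphi b$ for every column. Setting $u=0$ and $t=1$ gives $F'(\varphi w)=F(w)$. This equation has coefficients in $K$ and holds at a generic point, so it is an identity.
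\end{proof}

Thus, once the other coordinates leave only finitely many candidate worlds, one more coordinate rejects all the false ones.

\begin{remark}\label{rem:real}
Given an explanation, we first project $Z'$ onto the joint row space of the $A'_m$, so that it has as many finite moments as the views. We then pad with zeros to dimension $d$. Suppose its forms and matrices satisfy the conclusion of Lemma~\ref{lem:spare}, with $J$ injective. The chain rule gives $J'\varphi=J$, where $J,J'$ are real and injective, so $\varphi$ is real. The identity $F'_2\circ\varphi=F_2$ then forces $d'=d$ and $\varphi\in O(d)$. In particular, the projection removed nothing.
\end{remark}

\subsection{Two free families}

Given widths $k_1,\dots,k_M\ge1$, let $\cR=\prod_m\CC[x_1,\dots,x_{k_m}]$, with degree-$j$ part $\cR_j$. An element of $\cR_1$ is a choice of one linear form on each view. Call $\ell_1,\dots,\ell_d\in\cR_1$ an \emph{$r$-free family} if the equation
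\begin{equation}\label{eq:free}
G(\ell_1,\dots,\ell_d)+\sum_{a=1}^dc_a\ell_a^{r-1}=0
\end{equation}
forces $G=0$ and all $c_a=0$. Here $c_a\in\cR_1$, and $G(z_1,\dots,z_d)$ is a form of degree $r$ with no monomial divisible by any $z_a^{r-1}$. Freeness is preserved by passing to a subfamily and by repeating a view.

\begin{proposition}[Freeness identifies]\label{prop:free}
Let $r\ge3$. Suppose that an $r$-free family of size $d$ exists for widths $k_m\le k$ with $k_M<k$. Then every model with $M$ views of width $k$ that is generic to order $r$ is identified by its moments of order at most $r$.
\end{proposition}

It remains to build free families. The first construction attains the exact threshold. The second is asymptotically sharp and works at moderate widths.

\begin{proposition}[Exact construction]\label{prop:exact}
Let $q\ge 2$, $M=q^3+1$ and $k\ge k_0(q)$. There is a $3$-free family of size $qk$ for the widths $(k,\dots,k,k-1)$.
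\end{proposition}

\begin{proposition}[Covering construction]\label{prop:cover}
Let $r\ge3$, $n\ge6$ and $\binom{n+r-1}{r}\ge nd$. Suppose that every subset of $[d]$ with at most $r$ elements lies in one of the sets $T_1,\dots,T_M\subset[d]$. Then there is an $r$-free family of size $d$ for the widths $k_m=|T_m|+n$.
\end{proposition}

Appendix~\ref{app} proves these three propositions. Propositions~\ref{prop:free} and~\ref{prop:exact} together give Theorem~\ref{thm:cube}(i).

\section{Question 2: Can complete distributions do better?}\label{sec:q2}

A distribution has infinitely many moments, while an alignment has finitely many parameters. One might expect that high moments eventually determine the alignment. The obstacle is that an unknown world also has infinitely many moments, and these absorb the information. Only relations among the views constrain the frames.

Let $\delta_j$ be the number of such relations in degree $j$. That is, $\delta_j$ is the codimension of the image of $G\mapsto(G\circ B_m)_{m\le M}$ on forms of degree $j$, for generic $B_m$.

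\begin{proposition}[Ambiguity criterion]\label{prop:amb}
Let $M\ge5$ and $2k\le d\le Mk$. Suppose that
\begin{equation}\label{eq:count}
M\binom{k+1}{2}+\sum_{j=3}^{M-2}\delta_j+\binom d2<Mkd .
\end{equation}
Then every smooth model with at most $M$ views that is generic to order $M-2$ is ambiguous.
\end{proposition}

The proof has two parts. Inequality \eqref{eq:count} yields a deformation of the frames that preserves the moments of each view up to order $M-2$. An explicit correction of the world's density then restores each view's entire law. Appendix~\ref{app:amb} gives the argument, and Appendix~\ref{app:counts} verifies \eqref{eq:count} in the ranges of Theorems~\ref{thm:cube} and~\ref{thm:stair}.

\section{Question 3: What if the noise is unknown or the world is special?}\label{sec:q3}

\subsection{Same-state views remove the noise}

Assume that $Y_m$ has finite third moments, and fix $u\in\R^k$. Let $y,y',y''$ be the values of $\langle u,Y_m\rangle$ on three observations from modality $m$ that are independent given the state. Conditioning on $S$ gives the standard multi-view identities \cite{ahk}
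\[
F_2(B_mu)=\E[yy'],\qquad F_3(B_mu)=\E[yy'y''].
\]
Theorem~\ref{thm:cube}(i) therefore holds for same-state triples, whatever the conditional law of the noise.

Pairs suffice when the noise is conditionally symmetric, for example Gaussian with an unknown covariance $\Sigma_m(S)$. If $\mu$ and $\sigma^2$ are the conditional mean and variance of $y$, then $\E y^3=\E\mu^3+3\E\mu\sigma^2$ and $\E y^2y'=\E\mu^3+\E\mu\sigma^2$. Hence
\[
F_3(B_mu)=\tfrac12\bigl(3\,\E y^2y'-\E y^3\bigr).
\]
The lower bound is unchanged, since it holds for noiseless views, where repetition adds nothing.

\subsection{Worlds that are not generic}

Some condition on the world is necessary. If $H\in O(d)$ preserves the law of $Z$, then replacing one matrix $A_m$ by $A_mH$ changes no marginal. A Gaussian world can therefore never be identified from two or more generic views.

Call a world \emph{$(j,r)$-orientable} if its moments of order $r$ are finite and the map $\bar B\mapsto(F_i\circ\bar B)_{i=2}^r$ on $\R^{d\times j}$ has an injective differential at some point. This says that an observer who already knew the world could locally orient a view of width $j$. For $j=1$ it says that $\nabla F_2(w),\dots,\nabla F_r(w)$ span $\R^d$ for some $w$.

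\begin{theorem}[Every orientable world]\label{thm:every}
Let the world be $(j,r)$-orientable, let $k>j$, and let $M>N:=\sum_{i=2}^r\binom{d+i-1}{i}$. For almost every $(A_1,\dots,A_M)$, every explanation has $d'=d$ and
\[
A'_m=A_mH_mQ,
\]
where $Q\in O(d)$ and each $H_m\in O(d)$ preserves the moments of $Z$ up to order $r$.
\end{theorem}

With enough views, then, an unknown world leaves only the gauge that its known moments would leave. Table~\ref{tab:ledger} collects the results in the format of Li's ledger.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.48\linewidth}>{\raggedright\arraybackslash}p{0.46\linewidth}@{}}
\toprule
Resource & What remains undetermined\\
\midrule
Complete laws of at most $q^3$ views of a generic smooth world & every cross-covariance\\
Second and third moments of $q^3+1$ views of a generic world & one global rotation; no relative rotation, permutation or sign\\
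The same views with unknown noise and same-state triples & one global rotation\\
More than $N$ views of an orientable world & at most one global rotation and one moment symmetry per view\\
\bottomrule
\end{tabular}
\caption{Residual gauge of the projections without cross-modal pairs, for $d=qk$ and $k\ge k_0(q)$.}\label{tab:ledger}
\end{table}

\section{The thresholds in numbers}\label{sec:numbers}

Table~\ref{tab:numbers} evaluates the proved bounds. It contains no simulated values. For the upper bound in the first row, place $50$ coordinates at each of the $40$ points of $\mathbb P^3(\mathbb F_3)$. The $40$ planes cover all triples, and each carries $13\cdot50=650$ coordinates. Proposition~\ref{prop:cover} applies with $n=117$ and gives width $767$, which leaves the spare coordinate.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Dimensions & Number of modalities & Source\\
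\midrule
$d=2000$, $k=768$ & $9\le M^*\le40$ & Theorem~\ref{thm:cube}(ii), Propositions~\ref{prop:free} and~\ref{prop:cover}\\
$d=2k$, $k\ge663{,}552$ & $M^*=9$ & Theorem~\ref{thm:cube}\\
$d=3k$, $k\ge9{,}633{,}792$ & $M^*=28$ & Theorem~\ref{thm:cube}\\
$k\sim d^{3/4}$ & $M^*\sim d^{3/4}$ & Theorem~\ref{thm:stair}, $r=3$\\
$k\sim d^{2/5}$ & $M^*\sim d^{12/5}$ & Theorem~\ref{thm:stair}, $r=4$\\
\bottomrule
\end{tabular}
\caption{Values of the threshold.}\label{tab:numbers}
\end{table}

\section{What follows for PRH and JEPA}\label{sec:changes}

\textbf{What is established.} Alignment can be identifiable even when representations do not converge. Convergence up to rotation is the case $d=k$. For wide encoders, identification requires only that $d$ be below roughly $M^{1/3}k$. This gives a precise form to two mechanisms proposed for the PRH, fitting many data sources and preferring simple models \cite{huh}: above the threshold, the smallest model that fits all modalities has the true projections.

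\textbf{Limits.} We assume that the encoders lie in general position in a common feature space, and we do not derive this from training. The number $d$ counts features, not states. We identify the projections and the joint moments up to the order used, not the whole joint law. The lower bounds concern exact identification without further structure. Independent sources or discrete support can lower the number of views, and approximate alignment may be possible with fewer.

\textbf{Open problems.} The width $k_0(q)$ is large and has not been optimized. For a fixed noninteger ratio $d/k>2$, Theorem~\ref{thm:cube} gives only $\lfloor d/k\rfloor^3<M^*\le\lceil d/k\rceil^3+1$. The transitions $d\asymp k^{r-1}$ are not covered. We give no efficient algorithm and no finite-sample bound.

\textbf{Sources.} Deducing global uniqueness from local uniqueness with something to spare is a known strategy in graph rigidity \cite{tanigawa} and tensor decomposition \cite{cm}. The numbers $\delta_j$ belong to the study of Hilbert functions of subspace arrangements, where specialization is a standard tool \cite{ccg}. Coverings by hyperplanes of finite geometries are classical \cite{gkp}. Beyond basic dimension theory, the proofs use two results of algebraic geometry \cite{mm,ah}, which are stated where they are needed.

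\appendix
\section{Proofs}\label{app}

We use two facts throughout. A matrix whose entries are polynomials over a field attains its maximal rank at every point generic over that field. Evaluating a $D$-dimensional space of polynomials at $M$ generic points has rank $\min(D,M)$.

\subsection{Freeness identifies (Proposition~\ref{prop:free})}

Let $\bar B_m$ consist of the first $k_m$ columns of $B_m$, and put $\bar B=[\bar B_1,\dots,\bar B_M]$. Consider the complex polynomial map
\[
\Phi(F_r,\bar B)=(F_r\circ\bar B_m)_{m\le M}.
\]
At the point where $F_r=\sum_az_a^r$ and the rows of $\bar B$ are the free family, its differential is $(G,c)\mapsto G(\ell)+r\sum_ac_a\ell_a^{r-1}$. Exactly $d^2$ monomials of degree $r$ are divisible by some $z_a^{r-1}$. By freeness, the kernel has dimension at most $d^2$. Freeness also makes the restrictions of the $\ell_a^{r-1}$ to view $M$ linearly independent, so the map $v\mapsto(\partial_vF_r)\circ\bar B_M$ is injective. Both rank statements pass to the true, generic parameters. Hence $J$ is injective for view $M$, and by the fibre dimension theorem the fibre $\mathcal F$ of $\Phi$ through the truth has dimension at most $d^2$.

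\emph{The fibre is a finite union of orbits.} Let $(F'_r,\bar B')\in\mathcal F$, and suppose that $\bar B'$ has rank $e<d$. Write $\bar B'=\iota B^0$, with $\iota:\CC^e\to\CC^d$ injective. Then $\mathcal F$ contains every $(F'',\iota''B^0)$ with $\iota''$ injective and $F''\circ\iota''=F'_r\circ\iota$. Put $n(x)=\binom{x+r-1}{r}$. Since $n(x)/x$ increases and $n(d)>d^2$, this family has dimension
\[
de+n(d)-n(e)\ge de+(d-e)\,n(d)/d>d^2,
\]
a contradiction. So $\bar B'$ has rank $d$ throughout $\mathcal F$.

The action $(F'_r,\bar B')\mapsto(F'_r\circ g^{-1},g\bar B')$ of $\GL_d(\CC)$ on $\mathcal F$ is therefore free. Each orbit has dimension $d^2$, so it contains a dense open subset of an irreducible component of $\mathcal F$. There are thus finitely many orbits. Each contains a point over the algebraic closure $K$ of $\Q(F_3,\dots,F_r,\bar B)$.

\emph{Applying the spare coordinate.} Take an explanation, prepared as in Remark~\ref{rem:real}. After acting by some $g\in\GL_d(\CC)$, we may assume that $(F'_r,\bar B')$ is defined over $K$.

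No nonzero form $G$ of degree $r$ satisfies $G\circ\bar B'_m=0$ for all $m$, since the points $(F'_r+tG,\bar B')$ would lie in infinitely many orbits. Multiplying by a power of a linear form shows the same in lower degrees. So each $F'_i$ with $i\le r$ is the unique solution of the linear system $F'_i\circ\bar B'_m=F_i\circ\bar B_m$, $m\le M$, and it is defined over $K$. The last column of $B_M$ is generic over $K$, so Lemma~\ref{lem:spare} applies to view $M$.

Undo $g$, and repeat the argument with each view in the role of view $M$. By Remark~\ref{rem:real}, $d'=d$, and there are $\varphi_m\in O(d)$ with $B'_m=\varphi_mB_m$ and $F'\circ\varphi_m=F$. Each $\varphi_1^{-1}\varphi_m$ preserves $F_3$. Matsumura and Monsky \cite{mm} proved that a generic hypersurface of degree at least $3$ in $\mathbb P^{d-1}$, $d\ge4$, has no nontrivial projective linear automorphism. Hence $\varphi_1^{-1}\varphi_m$ is a real scalar with cube $1$. All the $\varphi_m$ coincide. \qed

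\subsection{The split arrangement}\label{app:split}

Let all widths equal $k$. Choose jointly generic points $t_{i,m}\in\CC^{q-1}$ for $i\le k$ and $m\le M$, and put
\[
U_i=\{(\lambda(t_{i,m}))_{m\le M}:\lambda\text{ affine}\}\subset\CC^M,\qquad U=\sum_{i\le k}U_ix_i\subset\cR_1 .
\]
A product of subspaces means the span of the products of their elements, and products in $\CC^M$ are coordinatewise.

The constant function and the $q-1$ coordinate functions give $q$ generators of each $U_ix_i$. Consider the forms in these $qk$ generators that have degree $\mu_i$ in the $i$-th group. They correspond bijectively to the polynomials $P(t_1,\dots,t_k)$ of degree at most $\mu_i$ in $t_i$, which form a space of dimension
\begin{equation}\label{eq:D}
D(\mu)=\prod_i\binom{q-1+\mu_i}{\mu_i}\le q^{|\mu|}.
\end{equation}
Substituting the generators sends $P$ to $(P(t_{1,m},\dots,t_{k,m}))_m\,x^\mu$. This map has rank $\min(D(\mu),M)$, and its image is $\prod_iU_i^{\mu_i}\,x^\mu$.

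\subsection{The exact construction (Proposition~\ref{prop:exact})}

Here $M=q^3+1$. We need one interpolation lemma and one combinatorial lemma.

\begin{lemma}\label{lem:interp}
(a) Let $W(\tau)\subset\CC^n$ be the column space of a matrix whose entries are polynomials in $\tau$ over a countable field $K$. Let $\tau^1,\dots,\tau^n$ be jointly generic over $K$. Then $\bigcap_\nu W(\tau^\nu)\subset W(\tau)$ for every $\tau$ that is generic over $K(\tau^1,\dots,\tau^n)$.

(b) Let $\cP$ be a space of polynomials in two groups of variables, spanned by at most $M-1$ monomials. Put $W(\tau)=\{(P(\sigma_m,\tau_m))_{m\le M}:P\in\cP\}$. If $\sigma,\tau^1,\dots,\tau^M$ are jointly generic, then every $c\in\bigcap_\nu W(\tau^\nu)$ has the form $c_m=P(\sigma_m,0)$ with $P\in\cP$.
\end{lemma}
\begin{proof}
(a) The dimension $e_j$ of an intersection of $j$ jointly generic members depends only on $j$. It is nonincreasing and $e_0=n$, so $e_j=e_{j+1}$ for some $j\le n$. The intersection of the first $j$ members then lies in any further generic member.

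(b) Apply (a), with $\tau$ also generic over the entries of $c$. It shows that the system $P(\sigma_m,\tau_m)=c_m$, $m\le M$, has a solution whose coefficients are rational functions of $\tau$. Any $M-1$ of the equations determine this solution. So it does not depend on $\tau_m$ for any $m$, and it is constant. Now set $\tau=0$.
\end{proof}

\begin{lemma}\label{lem:lines}
If $k\ge k_0(q)$, there are $qk$ subsets $L_a\subset[k-2]$, each of size $4M$, with two properties. Distinct subsets meet in at most one point. Each point outside $L_a$ is collinear with fewer than $2M$ points of $L_a$, where two points are called collinear if some $L_b$ contains both.
\end{lemma}
\begin{proof}
Put $s=4M$ and $n=4qs$. Choose a prime $p$ with $(k-2)/(2s)\le p\le(k-2)/s$. Then $p\ge k/(4s)\ge16n$ and $np\ge qk$. Identify $[s]\times\mathbb F_p$ with a subset of $[k-2]$. Draw $n$ slopes from $\mathbb F_p$ uniformly without replacement, and take all $np$ lines $\{(x,\lambda x+b):x\in[s]\}$ with these slopes. Two lines meet at most once.

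A point $(x,y)$ off such a line has $e=\lambda x+b-y\ne0$. It is collinear with the point of that line above $x'$ exactly when $x'\ne x$ and $\lambda+e/(x'-x)$ is a chosen slope. These $s-1$ values are distinct and differ from $\lambda$. Given $\lambda$, the probability that at least $s/2$ of them are chosen is at most $2^s(n/p)^{s/2}$. A union bound over the chosen slope, $x$ and $e$ bounds the failure probability by
\[
nsp\,(4n/p)^{s/2}\le16n^2s\,2^{-s}\le64s^42^{-s}<1,
\]
since $s\ge36$. Keep any $qk$ lines from a successful draw.
\end{proof}

\emph{Reduction.} Take the split arrangement, but impose $x_{k-1}=x_k$ in view $M$. That view now has width $k-1$. By \eqref{eq:D}, no nonzero cubic in the $qk$ generators vanishes on the first $q^3$ views. Hence $\dim U=qk$, and $\operatorname{Sym}^3U\to\cR_3$ is injective. We will find $\ell_1,\dots,\ell_{qk}\in U$ such that, for $c_a\in\cR_1$,
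\begin{equation}\label{eq:goal}
\sum_ac_a\ell_a^2\in U^3\quad\Longrightarrow\quad c_a\in U\text{ for all }a.
\end{equation}

This suffices. Property \eqref{eq:goal} is the injectivity of a linear map $(\cR_1/U)^{qk}\to\cR_3/U^3$, so it is Zariski open in the $\ell_a$. It then holds for some basis $(\ell_a)$ of $U$. For that basis, \eqref{eq:free} makes each $c_a$ a linear form in the $\ell_b$. By injectivity on $\operatorname{Sym}^3U$, the cubic $G+\sum_ac_a(z)z_a^2$ is zero. Comparing monomials gives $G=0$ and $c_a=0$.

We prove \eqref{eq:goal} for
\[
\ell_a=\sum_{j\in L_a}x_j .
\]
Write $c_a=\sum_{i\le k-2}c_{a,i}x_i+c_a^*$, where $c_{a,i}\in\CC^M$ and $c_a^*$ involves only $x_{k-1}$ and $x_k$. We may subtract elements of $U$ from the $c_a$ at any time.

\emph{Step 1: indices outside $L_a$.} Let $i\le k-2$ and $i\notin L_a$. By Lemma~\ref{lem:lines}, there are $M$ disjoint pairs $\{j,l\}\subset L_a$ whose points are not collinear with $i$. For each such pair, the coefficient of $x_ix_jx_l$ in $\sum_bc_b\ell_b^2$ is $2c_{a,i}$. Hence $c_{a,i}\in U_iU_jU_l$. Apply Lemma~\ref{lem:interp}(b) with $\sigma=t_i$, $\tau=(t_j,t_l)$ and $\dim\cP=q^3$. It gives $c_{a,i}\in U_i$. After subtraction we may assume that $c_{a,i}=0$ whenever $i\notin L_a$.

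\emph{Step 2: indices in $L_a$.} Let $i\ne j$ lie in $L_a$. No other $L_b$ contains both. After Step~1, the coefficients of $x_i^2x_j$ and $x_ix_j^2$ therefore give
\begin{equation}\label{eq:two}
2c_{a,i}+c_{a,j}\in U_i^2U_j,\qquad c_{a,i}+2c_{a,j}\in U_iU_j^2 .
\end{equation}
Hence $c_{a,i}\in U_i^2U_j+U_iU_j^2$. The corresponding space of polynomials has dimension $2q\binom{q+1}2-q^2=q^3$. Varying $j$ and applying Lemma~\ref{lem:interp}(b) gives $c_{a,i}\in U_i^2$. Since $U_i^2\subset U_i^2U_j$, the first relation in \eqref{eq:two} now gives $c_{a,j}\in U_i^2U_j$. Varying $i$ and applying the lemma with $\sigma=t_j$ gives $c_{a,j}\in U_j$.

\emph{Step 3: the merged coordinates.} Write $c_a^*$ as $c'_mx_{k-1}+c''_mx_k$ on each view $m<M$, and as $c_Mx_k$ on view $M$. This is a vector in $\CC^{2M-1}$. Put $\sigma'_m=t_{k-1,m}$ and $\sigma''_m=t_{k,m}$. For a pair $\{j,l\}\subset L_a$, put $\tau_m=(t_{j,m},t_{l,m})$. Let $\cP$ be the $q^3$-dimensional space of polynomials that are affine in $\sigma$ and in each half of $\tau$. The terms in $x_{k-1}x_jx_l$ and $x_kx_jx_l$ show that there are $P',P''\in\cP$ with
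\begin{gather}
P'(\sigma'_m,\tau_m)=c'_m,\qquad P''(\sigma''_m,\tau_m)=c''_m\qquad(m<M),\label{eq:f1}\\
P'(\sigma'_M,\tau_M)+P''(\sigma''_M,\tau_M)=c_M.\label{eq:f2}
\end{gather}
The set $L_a$ contains $2M$ disjoint pairs. By Lemma~\ref{lem:interp}(a), the system is solvable with $\tau$ regarded as indeterminate. Equations \eqref{eq:f1} determine the coefficients of $P'$ and $P''$ as rational functions of $\tau_1,\dots,\tau_{M-1}$. We show that these coefficients are constant.

Fix $m<M$. Let $E'_m\in\cP$ be the Lagrange polynomial that equals $1$ at $(\sigma'_m,\tau_m)$ and vanishes at the other $q^3-1$ nodes $(\sigma'_\nu,\tau_\nu)$, $\nu<M$. Define $E''_m$ in the same way. Differentiate the coefficients of $P'$ and $P''$ with respect to one coordinate of $\tau_m$. By \eqref{eq:f1}, the resulting polynomials vanish at the other nodes. So they equal $a'E'_m$ and $a''E''_m$, where $a',a''$ do not depend on $\tau_M$. By \eqref{eq:f2},
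\begin{equation}\label{eq:lag}
a'E'_m(\sigma'_M,\cdot)+a''E''_m(\sigma''_M,\cdot)=0 .
\end{equation}

The polynomial $E'_m$ is not a product $\lambda(\sigma)g(\tau)$. Indeed, $\lambda$ vanishes at no more than $q-1$ generic nodes and $g$ at no more than $q^2-1$, while $q+q^2-2<q^3-1$. So the polynomials $E'_m(\sigma,\cdot)$ span a space of dimension at least two as $\sigma$ varies. The points $\sigma'_M$ and $\sigma''_M$ are jointly generic over the nodes. Hence $E''_m(\sigma''_M,\cdot)$ is nonzero, and $E'_m(\sigma'_M,\cdot)$ is not a multiple of it. Equation \eqref{eq:lag} gives $a'=a''=0$.

Thus $P'$ and $P''$ have constant coefficients. Setting $\tau=0$ in \eqref{eq:f1} and \eqref{eq:f2} shows that $c_a^*\in U$. This proves \eqref{eq:goal}. \qed

\subsection{The covering construction (Proposition~\ref{prop:cover})}

We use the Alexander--Hirschowitz theorem \cite{ah,bo} in the following form. Let $r\ge3$, $n\ge6$ and $ne\le\binom{n+r-1}{r}$. If $y_1,\dots,y_e$ are generic linear forms in $n$ variables, then $\sum_bc_by_b^{r-1}=0$ with linear forms $c_b$ forces all $c_b=0$.

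Divide the variables of view $m$ into two groups. The first consists of $|T_m|$ variables, named $y_{m,a}$ for $a\in T_m$. For $b\notin T_m$, let $y_{m,b}$ be a generic linear form in the remaining $n$ variables. On view $m$, set $\ell_a=y_{m,a}$ if $a\in T_m$, and $\ell_a=\varepsilon y_{m,a}$ otherwise. For $\varepsilon\ne0$, rescaling the $c_a$ shows that freeness is equivalent to the injectivity of
\[
(G,c)\longmapsto\Bigl(G(\ell)\big|_{\text{view }m}+\sum_ac_{m,a}\,y_{m,a}^{r-1}\Bigr)_{m\le M}.
\]
This map is polynomial in $\varepsilon$, so it is enough to prove injectivity at $\varepsilon=0$.

At $\varepsilon=0$, the first term is the restriction $G|_{T_m}$, written in the first group of variables. Split $c_{m,a}=c'_{a}+c''_{a}$ according to the two groups. The bidegrees $(r,0)$, $(r-1,1)$, $(1,r-1)$ and $(0,r)$ are distinct. An element of the kernel therefore satisfies
\[
G|_{T_m}+\sum_{a\in T_m}c'_ay_{m,a}^{r-1}=0,\quad
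\sum_{a\in T_m}c''_ay_{m,a}^{r-1}=0,\quad
\sum_{b\notin T_m}c'_by_{m,b}^{r-1}=0,\quad
\sum_{b\notin T_m}c''_by_{m,b}^{r-1}=0 .
\]
In the first two equations the terms involve distinct monomials, so each term vanishes. The Alexander--Hirschowitz theorem settles the fourth equation. It also makes the $y_{m,b}^{r-1}$ linearly independent, which settles the third. Hence $c=0$ and $G|_{T_m}=0$ for every $m$. Every monomial of degree $r$ is supported in some $T_m$, so $G=0$. \qed

\subsection{The ambiguity criterion (Proposition~\ref{prop:amb})}\label{app:amb}

By adding generic views, we may assume that there are exactly $M$. Put $r=M-2$.

\emph{Step 1: deforming the moments.} Fix $F_2(w)=\|w\|^2$ and consider the real polynomial map
\[
\Psi(B,F_3,\dots,F_r)=(F_j\circ B_m)_{2\le j\le r,\ m\le M},\qquad B=[B_1,\dots,B_M].
\]
Its differential has maximal rank at the true parameters. The level set through them is therefore locally a manifold with tangent space $\ker D\Psi$.

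A variation $\dot B$ extends to an element of this kernel if it satisfies at most $M\binom{k+1}2$ linear conditions in degree $2$, and at most $\delta_j$ in each degree $j\ge3$. By \eqref{eq:count}, these variations form a space of dimension greater than $\binom d2$. Since $B$ has rank $d$, the variations that fix $B^\top B$ to first order are the $XB$ with $X$ skew-symmetric, and they form a space of dimension $\binom d2$. So some tangent vector changes $B^\top B$. It fixes the diagonal blocks, and hence changes some $A_mA_l^\top$ with $m\ne l$.

Equivalently, appending $A_mA_l^\top$ to $\Psi$ raises the generic rank of the differential. By symmetry this holds for every pair $m\ne l$. For any chosen pair we obtain a smooth curve $(B(\theta),F(\theta))$ in the level set, starting at the truth, along which $A_mA_l^\top$ is nonconstant.

\emph{Step 2: realizing the moments.} Let the true density be $c\gamma+h$. Fix functions in $C_c^\infty(\R^d)$ that are dual to the monomials of degree at most $r$. Adding small multiples of them to $h$ gives $h_\theta$ such that $c\gamma+h_\theta$ has mass one, mean zero and moment forms $F_j(\theta)$ for $2\le j\le r$.

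The matrices $A_m(\theta)A_m(\theta)^\top$ are constant, so the marginals of $\gamma$ do not change. The error in the $m$-th marginal is thus
\[
g_m=(A_m)_\#h-(A_m(\theta))_\#h_\theta .
\]
Its moments of order at most $r$ vanish. Its support stays in a fixed cube, and it tends to zero in $C^\infty$ as $\theta\to0$.

\emph{Step 3: the error is a sum of derivatives.} We claim that
\begin{equation}\label{eq:deriv}
g_m=\sum_{|\nu|=M-1}\partial^\nu g_{m,\nu},
\end{equation}
where the $g_{m,\nu}$ are supported in the same cube and tend to zero in $C^\infty$.

Let $\eta$ be a one-dimensional bump function of integral one. Given a function of one variable, subtract the unique combination of $\eta,\eta',\dots,\eta^{(r)}$ that has the same moments up to order $r$. The remainder is the $(r+1)$-st derivative of a compactly supported function. Doing this in each variable in turn gives
\[
g_m=\sum_{\nu\in\{0,\dots,r\}^k}a_\nu\,\partial^\nu\eta^{\otimes k}+\sum_{i\le k}\partial_i^{r+1}\tilde g_i ,
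\]
where $a_\nu$ and $\tilde g_i$ depend linearly and continuously on $g_m$. Testing against monomials in order of increasing degree shows that $a_\nu=0$ for $|\nu|\le r$. Every remaining term is a derivative of order $r+1=M-1$. This proves \eqref{eq:deriv}.

\emph{Step 4: correcting one marginal at a time.} Complete $A_m(\theta)$ by fixed rows $A_m^\perp$ to an invertible matrix $\hat A_m(\theta)$. Let $\chi$ be a bump function of integral one on $\R^{d-k}$. The function
\[
f_{m,\nu}(z)=|\det\hat A_m(\theta)|\;g_{m,\nu}(A_m(\theta)z)\,\chi(A_m^\perp z)
\]
has $m$-th marginal $g_{m,\nu}$.

There are $M-1$ other views, so we can write $\partial^\nu=\prod_{l\ne m}\partial_{i(l)}$. Since $d\ge2k$, the rows of $A_m(\theta)$ and $A_l(\theta)$ are jointly independent for small $\theta$. Choose vectors $v_l$, continuous in $\theta$, with $A_m(\theta)v_l=e_{i(l)}$ and $A_l(\theta)v_l=0$. Now use the identity $A_\#(\partial_vf)=\partial_{Av}(A_\#f)$. It shows that $\bigl(\prod_{l\ne m}\partial_{v_l}\bigr)f_{m,\nu}$ has $m$-th marginal $\partial^\nu g_{m,\nu}$, and that all its other marginals vanish.

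Let $e_\theta$ be the sum of these functions over $m$ and $\nu$. Under the maps $A_m(\theta)$, the function $c\gamma+h_\theta+e_\theta$ has exactly the original marginals. It has mass one and is centered and whitened, because $e_\theta$ is a sum of derivatives of order greater than two. It equals $c\gamma$ outside a fixed compact set and converges uniformly to the true density. It is therefore positive for small $\theta$, and it defines the required path of explanations. \qed

\subsection{The counts (Theorems~\ref{thm:cube}(ii) and~\ref{thm:stair})}\label{app:counts}

Let $q=\lfloor d/k\rfloor$. Specialize the rows of $B$ to the generators of the split arrangement, padded with zeros. Specialization cannot raise a rank, so Appendix~\ref{app:split} gives
\[
\delta_j\le\sum_{|\mu|=j}\bigl(M-D(\mu)\bigr)_+ .
\]
Note that $D(\mu)$ is nondecreasing in each $\mu_i$.

\emph{Theorem~\ref{thm:cube}(ii).} Take $M=q^3$. For $q\ge2$, each of
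\[
D(1,1,1)=q^3,\qquad D(2,2)=\frac{q^2(q+1)^2}{4},\qquad D(3,1)=\frac{q^2(q+1)(q+2)}{6}
\]
is at least $M$. In degrees $j\ge3$, only pure powers and the $k(k-1)$ monomials of type $(2,1)$ can contribute. Since $D(2,1)\ge M/2$,
\[
\sum_{j=3}^{M-2}\delta_j\le\tfrac12Mk(k-1)+M^2k .
\]
Put $\alpha=d/k$, so that $2\le\alpha<q+1\le M/2$. Using $k>2M$, the left side of \eqref{eq:count} is at most
\[
k^2\Bigl(M+\frac{M^2}{k}+\frac{\alpha^2}{2}\Bigr)<k^2M\Bigl(\frac32+\frac\alpha4\Bigr)\le Mkd .
\]
Proposition~\ref{prop:amb} applies.

\emph{Lower bound in Theorem~\ref{thm:stair}.} Here $q\to\infty$. Take $M=q^r$. If $|\mu|=r+1$, then $D(\mu)\ge q^{r+1}/(r+1)!\ge M$ for large $q$. Hence $\delta_j=0$ for all $j>r$. In degree $r$, squarefree monomials have $D(\mu)=M$, and there are at most $k^{r-1}$ other monomials. In each degree $j<r$ we have $\delta_j\le Mk^j$. The left side of \eqref{eq:count} is therefore $O(Mk^{r-1}+d^2)=o(Mkd)$, and $M^*>q^r$.

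\emph{Upper bound in Theorem~\ref{thm:stair}.} The integer $n=\lceil(r!\,d)^{1/(r-1)}\rceil+6$ satisfies the hypothesis of Proposition~\ref{prop:cover}, and $n=o(k)$. Fix $\varepsilon\in(0,1)$. By the prime number theorem there are primes $p$ with $d/p\sim(1-\varepsilon)k$. Send the elements of $[d]$ to independent uniform points of $\mathbb P^r(\mathbb F_p)$, and let the $T_m$ be the preimages of the hyperplanes. Any $r$ points lie in a hyperplane, and the number of hyperplanes is asymptotic to $p^r$.

Each $|T_m|$ is binomial with mean at most $d/p$. By the Chernoff bound, it exceeds $k-n-1$ with probability at most $e^{-c_\varepsilon k}$ for large $k$. The number of hyperplanes is bounded by a polynomial in $k$, so some assignment has $|T_m|+n<k$ for all $m$. Propositions~\ref{prop:cover} and~\ref{prop:free} give
\[
M^*\le(1+o(1))(1-\varepsilon)^{-r}(d/k)^r .
\]
Let $\varepsilon\to0$. \qed

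\subsection{Orientable worlds (Theorem~\ref{thm:every})}

Let $F=(F_2,\dots,F_r)$ be the true tuple, and let $F'\in\CC^N$ be any tuple of the same shape.

\emph{Claim.} If $B\in\CC^{d\times k}$ is generic over $K_0=\Q(F,F')$ and $F'\circ B'=F\circ B$, then $B'=\varphi B$ and $F'\circ\varphi=F$ for some $\varphi\in\GL_d(\CC)$.

Let $\bar B,\bar B'$ be the first $j$ columns. By orientability, the differential of $\bar B\mapsto F\circ\bar B$ is injective at the generic point $\bar B$. So $F\circ\bar B$ has transcendence degree $dj$ over $K_0$. It equals $F'\circ\bar B'$, and $\bar B'$ has only $dj$ entries. Hence $\bar B'$ is algebraic over $K_0(\bar B)$. Moreover $J$ is injective, since $Jv=0$ would put the variation $ve_1^\top$ in the kernel of the differential. Lemma~\ref{lem:spare}, applied over the algebraic closure of $K_0(\bar B)$, proves the claim.

Suppose now that $F'$ lies outside the $\GL_d(\CC)$-orbit of $F$. By the claim, the constructible set of $B$ for which $F\circ B=F'\circ B'$ has a solution contains no generic point. Its dimension is at most $dk-1$. The tuples $(B_1,\dots,B_M)$ that are explained by one such $F'$ therefore form a constructible set, defined over $\Q(F)$, of dimension at most
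\[
N+M(dk-1)<Mdk .
\]
Almost every real tuple is generic over $\Q(F)$ and avoids this set.

For such a tuple, every explanation has $F'=F\circ g^{-1}$ for some $g\in\GL_d(\CC)$. Apply the claim with $F$ in place of $F'$ and $g^{-1}B'_m$ in place of $B'$. This gives $\varphi_m$ with $B'_m=\varphi_mB_m$ and $F'\circ\varphi_m=F$. By Remark~\ref{rem:real}, $d'=d$ and $\varphi_m\in O(d)$. Take $Q=\varphi_1^\top$ and $H_m=\varphi_m^{-1}\varphi_1$. \qed

\end{document}
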